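\documentclass[onecolumn,12pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cB}{\mathcal B}\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\E}{\mathbb E}
\newcommand{\Ind}[1]{\mathds 1\{#1\}}
\newcommand{\MC}{\mathrm{MC}}\newcommand{\LP}{\mathrm{LP}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\bnu}{\boldsymbol\nu}

\begin{document}

\title{Size Versus Worst-Case Slack of Linear-Programming Converses for the
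Multiple-Access Channel:\\ An Exact Exponent at Low Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The one-shot converse of Elkayam and Feder for the two-user multiple-access
channel is a bilinear program in the two encoder priors. They leave open how
much is lost by relaxing it to a linear program. We study this loss, in the
worst case over channels, for all linear programs in which the channel enters
only through the objective. Let each user have $N$ inputs and $M$ equiprobable
independent messages, with $\log N\ll M\le N^{o(1)}$, and let there be between
$M^2+1$ and $N^2$ outputs. For fixed $\varepsilon$, the smallest program that
loses at most $\varepsilon$ in error probability has
\[
\exp\bigl((1+o(1))\log^2N/\Psi(\varepsilon)\bigr)
\]
inequalities, where $\Psi(\varepsilon)$ is the least relative entropy between
two laws at total variation distance $\varepsilon$. The Sherali--Adams
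hierarchy attains this size, so it is optimal among all such programs down to
the leading constant of the exponent. For correlated sources that are uniform
on a sufficiently good expander, the exponent is multiplied by
$e^{I(V_1;V_2)}$. We also show, for messages of suitable polynomial size, that
every polynomial-size program certifies only a vanishing error probability on
some channel where the bilinear converse certifies an error probability
tending to one.
\end{abstract}

\section{Introduction}\label{sec:intro}

Elkayam and Feder~\cite{EF2} derive one-shot bounds for several coding problems
from the distribution of a pairwise error probability. With a single
transmitter and matched decoding, the best prior for their converse is found by
a linear program (LP) of polynomial size~\cite{EF1}. On the multiple-access
channel (MAC) the two priors appear as a product, and the program is no longer
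convex. They note that McCormick envelopes~\cite{McC} and the Sherali--Adams
hierarchy~\cite{SA} turn it into valid linear converses, and they leave open
how much slack this introduces~\cite[Sec.~VI-F]{EF2}.

The nonconvexity of one formulation does not exclude a small LP in other
variables. This paper therefore optimizes over all formulations whose
constraints do not depend on the channel, and asks how many inequalities are
needed to keep the slack below $\varepsilon$ on every channel. Write $N$ for
the size of each input alphabet and $M$ for the size of each source alphabet.
Provided that the output alphabet has more letters than there are possible
source pairs, we obtain the following.
\begin{itemize}
\item \textbf{The exact exponent} (Section~\ref{sec:main}): for fixed
$\varepsilon$, at most $N^2$ outputs and $M=N^{o(1)}$, the logarithm of the
minimum size is
\[
(1+o(1))\,\frac{e^{I(V_1;V_2)}\log^2N}{\Psi(\varepsilon)} .
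\]
Here $\Psi$ is the optimal function in Pinsker's inequality. The formula holds
for independent uniform messages with $M\gg\log N$. More generally it holds for
sources uniform on a regular bipartite graph of degree $\gg\log N$ and second
singular value $\ll\log N$.
\item \textbf{Polynomial size} (Section~\ref{sec:poly}): for independent
messages with a suitable $M\le N^{5/s}$, the best program with $N^s$
inequalities has slack $1-N^{-(1+O(s^{-1/2}))/s}$, for fixed large $s$ and
$N\to\infty$.
\item \textbf{Slack in rate} (Section~\ref{sec:rate}): a program of size
$N^{o(\log N)}$ for rate $\frac1{100}\log N$ per user permits vanishing error
on some channel whose true symmetric rate is at most $\log\log N+O(1)$.
\end{itemize}
The upper bounds adapt a known conditioning argument. The contribution is the
lower bound, and in particular its constant. It is unconditional, and it
survives if the inequalities are picked from a large fixed pool after the
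channel is seen. The next section recalls what we need from~\cite{EF2}.
Logarithms are natural.

\section{Recap of the Multiple-Access Converse}\label{sec:recap}

Fix sources $(V_1,V_2)\sim P$ on finite disjoint alphabets $\cV_1,\cV_2$, and a
channel $W(y\mid x_1,x_2)$ from $\cX_1\times\cX_2$ to $\cY$. A code $\cC$
consists of encoders $f_i:\cV_i\to\cX_i$ and a decoder
$\phi:\cY\to\cV_1\times\cV_2$. Its probability of correct decoding is
$P_c(\cC,W)$.

\subsection{The bilinear program}

Given priors $Q_i(x_i\mid v_i)$, a \emph{test} is a function
$T(v_1,x_1,v_2,x_2,y)\in[0,1]$. The classes $\cT_{12},\cT_1,\cT_2$ consist of
the tests that satisfy, respectively,
\begin{equation}\label{eq:tests}
\sum_{v_1,x_1,v_2,x_2}Q_1Q_2\,T\le1,\qquad
\sum_{v_1,x_1}Q_1\,T\le1,\qquad
\sum_{v_2,x_2}Q_2\,T\le1
\end{equation}
for all values of the remaining arguments. Put
\begin{equation}\label{eq:mc}
\MC(W)\triangleq\sup_{Q_1,Q_2}\ \min_{k\in\{12,1,2\}}\ \max_{T\in\cT_k}\
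\E_{P\cdot Q_1\cdot Q_2\cdot W}[T].
\end{equation}

\begin{proposition}[Max-spectrum converse~{\cite[Sec.~VI]{EF2}}]
Every code satisfies $P_c(\cC,W)\le\MC(W)$.
\end{proposition}

In the notation of~\cite{EF2}, $\MC(W)=1-\inf_{Q_1,Q_2}F_m(0)$ under the metric
$P(v_1,v_2)W(y\mid x_1,x_2)$. Indeed, each inner maximum in \eqref{eq:mc} is
attained by accepting candidates in decreasing order of this metric until the
constraint in \eqref{eq:tests} is met.

\subsection{Linear-programming converses}

We use the standard model of extended formulations~\cite{Yan,CLRS}.

\begin{definition}[LP converse]\label{def:lp}
Fix $P$ and the alphabets. An \emph{LP converse of size $K$} consists of
\begin{enumerate}
\item a polyhedron of any dimension, described by $K$ linear inequalities and
any number of linear equations;
\item a point $\bnu_\cC$ of the polyhedron for each code $\cC$;
\item an affine function $c_W$ for each channel $W$, with
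$c_W(\bnu_\cC)=P_c(\cC,W)$ for all $\cC$.
\end{enumerate}
Its value $\LP(W)$ is the supremum of $c_W$ over the polyhedron, and its
\emph{slack} is $\sup_W[\LP(W)-\MC(W)]$. The least size of an LP converse with
slack at most $\varepsilon$ is denoted $K(\varepsilon)$.
\end{definition}

The polyhedron has to contain only codes, and it need not be efficiently
constructible. Relaxations that keep the three objectives of \eqref{eq:mc}
separate are treated in Remark~\ref{rem:three}.

\subsection{The tight Pinsker function}

With $d(\alpha\|\beta)$ the binary relative entropy, define
\begin{equation}\label{eq:psi}
\Psi(\varepsilon)\triangleq\min_{0<\beta\le1-\varepsilon}
d(\beta+\varepsilon\|\beta),\qquad0\le\varepsilon<1 .
\end{equation}
This is Vajda's function~\cite{Vaj,FHT}. By data processing, two laws at total
variation distance $\varepsilon$ have relative entropy at least
$\Psi(\varepsilon)$. The function is convex because $d$ is jointly convex. It
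vanishes only at $0$, so it is strictly increasing. We have
$\Psi(\varepsilon)=2\varepsilon^2+O(\varepsilon^4)$~\cite{FHT}, and the
Bretagnolle--Huber inequality~\cite{BH} gives
\begin{equation}\label{eq:bh}
\Psi(\varepsilon)\ge\log\frac1{2(1-\varepsilon)} .
\end{equation}

\section{Size Versus Slack}\label{sec:main}

Revealing codewords of user~1 removes the correlation that a relaxation can
create between the encoders, because a codeword of user~2 has entropy at most
$\log N$. Each revealed codeword multiplies the size of the program by about
$N$. This gives an upper bound on $K(\varepsilon)$. The lower bound shows that
on a random channel no other use of the inequalities does better. The longer
proofs are given in Appendices~\ref{app:upper} and~\ref{app:lower}.

\subsection{Setup}

The dependence between the sources enters through
\[
\Lambda\triangleq\max_{P(v_1,v_2)>0}\frac{P(v_1,v_2)}{P_{V_1}(v_1)P_{V_2}(v_2)} .
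\]

\begin{definition}[Regular source]
An \emph{$(M,D,\lambda)$-source} has $|\cV_1|=|\cV_2|=M\ge2$ and is uniform on
the edges of a $D$-regular bipartite graph $\Gamma\subseteq\cV_1\times\cV_2$
whose $M\times M$ adjacency matrix has second singular value $\lambda$.
\end{definition}

For such a source $\Lambda=M/D=e^{I(V_1;V_2)}$. Independent uniform messages
are the case $D=M$, $\lambda=0$.

\subsection{Upper bound via conditioning}

\begin{theorem}[Slack of the Sherali--Adams converse]\label{thm:upper}
For any source, any finite alphabets and any integer $r\ge1$, there is an LP
converse of size at most $14\,(|\cV_1||\cX_1|)^r\,|\cV_2||\cX_2||\cY|$ such
that, for every $W$,
\[
\Psi\bigl((\LP(W)-\MC(W))_+\bigr)\le\frac{\Lambda\log|\cX_2|}{r}.
\]
\end{theorem}

\begin{IEEEproof}[Proof sketch]
The program keeps a joint law for any $r$ codewords of user~1 and one codeword
of user~2. By the chain rule, some conditioning leaves at most
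$\Lambda\log|\cX_2|/r$ nats of mutual information between the transmitted
inputs. Replacing their joint law by the product of its marginals costs no more
than the total variation distance. See Appendix~\ref{app:upper}.
\end{IEEEproof}

In particular, polynomial size suffices for any fixed slack when $\Lambda$ and
one input alphabet are bounded.

\subsection{Lower bound via random channels}

From now on $|\cX_1|=|\cX_2|=N$, the source is an $(M,D,\lambda)$-source, and
$|\cY|>MD$, so that we may regard $\Gamma\cup\{\bot\}$ as a subset of $\cY$.
Put $n=\lfloor N/M\rfloor$ and name $Mn$ inputs of user $i$ by the pairs
$(v,x)\in\cV_i\times[n]$. We call $v$ the \emph{label} of the input $(v,x)$.

\begin{definition}[Random table channel]
Let $G=\{G_e(x,x'):e\in\Gamma,\ x,x'\in[n]\}$ consist of independent
$\mathrm{Bernoulli}(\beta)$ bits. On inputs $(v_1,x)$ and $(v_2,x')$, the
deterministic channel $W_G$ outputs $e=(v_1,v_2)$ if $e\in\Gamma$ and
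$G_e(x,x')=1$. On every other input pair it outputs $\bot$.
\end{definition}

\begin{theorem}[One-shot size bound]\label{thm:lower}
Let $M\ge400$, $1\le\log N\le D$ and $0<\beta<\alpha\le1$. Put
$d=d(\alpha\|\beta)$, and put
$w=\log\frac{\alpha(1-\beta)}{\beta(1-\alpha)}$ if $\alpha<1$ and $w=0$ if
$\alpha=1$. Suppose that the integers $1\le g\le t\le M$ satisfy
\begin{equation}\label{eq:cond}
\frac{dt}{\Lambda}\le\log N-\Bigl(\frac{16t}{g}+2\Bigr)\log M
-\frac{3d\lambda}{2}-w\sqrt{\Bigl(\frac{2t}{\Lambda}+3\lambda\Bigr)\log M}.
\end{equation}
Then for every LP converse whose size $K$ satisfies
\begin{equation}\label{eq:size}
M(K+N^2)\le\exp\bigl(d\,t(t-g)/\Lambda\bigr)
\end{equation}
there is a table $G$ with
\[
\LP(W_G)\ge\alpha-\frac4M,\qquad
\MC(W_G)\le\beta+9\Bigl(\frac{\log N}{D}\Bigr)^{1/4}.
\]
The table can be taken outside any prescribed event of probability at most
$M^{-8t}$. The same conclusion holds if the $K$ inequalities are selected, as a
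function of the channel, from a fixed pool of at most $e^{M^3}$ inequalities
satisfied by all the points $\bnu_\cC$.
\end{theorem}

\begin{IEEEproof}[Proof sketch]
The bound on $\MC$ is a union bound over encoders. To fool the program, we
weight each code by the likelihood that the table was generated with density
$\alpha$ on that code, and truncate this weight to interactions among at most
$t$ source symbols per user. The result is a signed combination of codes whose
success probability is about $\alpha$. Each inequality of the program defines a
nonnegative function on codes. We split this function, without looking at $G$,
into pieces that fix a few codewords and are spread out on the others, plus a
small remainder. A moment estimate shows that every piece gets nonnegative
weight. After a small correction the signed combination is a feasible point.
See Appendix~\ref{app:lower}.
\end{IEEEproof}

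\begin{remark}[Three objectives]\label{rem:three}
A direct relaxation of \eqref{eq:mc} maximizes the minimum of three affine
objectives. At a code, these are the probabilities of decoding the pair, the
first source and the second source correctly. The feasible point built in
Appendix~\ref{app:lower} gives all three a value of at least $\alpha-4/M$ (see
Step~4 there). The lower bounds below therefore also cover the McCormick and
Sherali--Adams relaxations of the feasible set of \eqref{eq:mc}.
\end{remark}

\subsection{The exact exponent}

\begin{theorem}[Minimum size at fixed slack]\label{thm:exact}
For each $\varepsilon\in(0,1)$ there is a constant $C$ with the following
property. Consider an $(M,D,\lambda)$-source, $N\ge2$ inputs per user and
$MD<|\cY|\le N^2$. If
\[
\eta\triangleq\sqrt{\frac{\log M}{\log N}}+\frac{\lambda}{\log N}
+\Bigl(\frac{\log N}{D}\Bigr)^{1/4}\le\frac1C,
\]
then
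\[
(1-C\eta)\,\frac{e^{I(V_1;V_2)}\log^2N}{\Psi(\varepsilon)}
\ \le\ \log K(\varepsilon)\ \le\
(1+C\eta)\,\frac{e^{I(V_1;V_2)}\log^2N}{\Psi(\varepsilon)} .
\]
\end{theorem}

\begin{IEEEproof}
Implied constants depend only on $\varepsilon$. We have
$\log M\le\eta^2\log N$, hence $1/\log N=O(\eta^2)$. Also
$M\ge D\ge\eta^{-4}\log N$.

\emph{Upper bound.} Apply Theorem~\ref{thm:upper} with
$r=\lceil\Lambda\log N/\Psi(\varepsilon)\rceil$. The slack is at most
$\varepsilon$, and the logarithm of the size is at most
$(r+1)\log(MN)+\log(14N^2)$.

\emph{Lower bound.} Let $\beta_0$ attain the minimum in \eqref{eq:psi}, and let
$\delta=(\log N/D)^{1/4}$. Take $\alpha=\beta_0+\varepsilon$ and
$\beta=\beta_0-14\delta$. For small $\eta$ we have
$d=\Psi(\varepsilon)+O(\eta)$ and $w=O(1)$. Choose
\[
t=\lfloor(1-C_1\eta)\Lambda\log N/d\rfloor,\qquad g=\lceil\eta t\rceil .
\]
The three terms subtracted in \eqref{eq:cond} are $O(\eta\log N)$, uniformly in
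$C_1\ge0$. So \eqref{eq:cond} holds for a large enough constant $C_1$. For
small $\eta$ we also have $M\ge400$, $1\le\log N\le D$ and
$1\le g\le t\le M\delta^4/d\le M$. By Theorem~\ref{thm:lower}, a program that
satisfies \eqref{eq:size} has slack at least
$\varepsilon+5\delta-4/M>\varepsilon$. Hence
\[
\log\bigl(M(K(\varepsilon)+N^2)\bigr)>\frac{d\,t(t-g)}{\Lambda}
=(1-O(\eta))\frac{\Lambda\log^2N}{\Psi(\varepsilon)} .
\]
The terms $M$ and $N^2$ are absorbed into the error.
\end{IEEEproof}

\begin{corollary}[Strongly dependent sources]\label{cor:exp}
For each $\varepsilon\in(0,1)$ there is $c>0$ such that, for all large $N$ and
$|\cY|=N^2$, some source with $M\le N$ has $K(\varepsilon)\ge\exp(N^c)$.
\end{corollary}

\begin{IEEEproof}
Take primes $p,q\equiv1\pmod4$ of orders $\log^{3/2}N$ and $N^c$. The Ramanujan
graph $X^{p,q}$ of~\cite{LPS}, or its bipartite double cover when it is not
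bipartite, gives $M=q(q^2-1)/2$, $D=p+1$ and $\lambda\le2\sqrt p$. Then
$\eta\to\sqrt{3c}$ and $\Lambda=N^{3c-o(1)}$. Apply Theorem~\ref{thm:exact}
with $c$ small.
\end{IEEEproof}

\subsection{Relation to known bounds}

With one sender, the LP of Matthews~\cite{Mat} is within a factor $1-1/e$ of
the optimal success probability~\cite{BF}. Jose and Kulkarni~\cite{JK} develop
lift-and-project converses for two encoders. Fawzi and Ferm\'e~\cite{FF} show
that one particular LP, the non-signaling relaxation, exceeds the capacity of
the binary adder channel. Hardness results under complexity assumptions are
known for the capacity region~\cite{LALS} and for one-shot MAC
coding~\cite{Fer}. None of these is an unconditional bound on the size of an
arbitrary LP.

The argument for Theorem~\ref{thm:upper} is correlation
rounding~\cite{BRS,RT}, a relative of the wringing technique~\cite{Ahl}. It
gives quasi-polynomial programs for free games~\cite{BrH} and for dense
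constraint satisfaction~\cite{MR}. Nearly matching lower bounds for those
problems are known under the exponential time hypothesis~\cite{AIM} and for
specific hierarchies~\cite{MR}.

For constraint satisfaction, the lifting theorems of~\cite{CLRS,KMR} compare
general LPs with Sherali--Adams up to a constant factor in the exponent. Recent
work proves exponential bounds for linear and semidefinite
formulations~\cite{KL,BI}, and Corollary~\ref{cor:exp} is in the same spirit.
For cliques in random graphs, a bound $N^{\Omega(\log N)}$ is known for
Sherali--Adams proofs with small coefficients~\cite{dRPR}. We know of no
earlier result in this line that identifies the leading constant.

The closest proof is that of Brown-Cohen and Raghavendra~\cite{BCR} for random
constraint satisfaction. Like theirs, ours combines
pseudo-calibration~\cite{BHK} with a decomposition into dense
pieces~\cite{GLM,KMR}. Two changes give the sharp constant. The planted bits
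are carried as extra coordinates of the code, and density is measured against
the probability that the table matches those bits. The decomposition then
remains independent of the channel, while each edge is charged only
$d(\alpha\|\beta)$ and not the largest log-likelihood ratio.

\section{Consequences for Small Programs}\label{sec:small}

Theorem~\ref{thm:lower} also applies far below the size required by
Theorem~\ref{thm:exact}. In this section the messages are independent and
uniform and $|\cY|=M^2+1$. We take $\alpha=1$, so that $d=\log(1/\beta)$ and
\eqref{eq:cond} reads
\begin{equation}\label{eq:cond1}
dt\le\log N-(16t/g+2)\log M .
\end{equation}

\subsection{Polynomial size}\label{sec:poly}

\begin{corollary}[Slack at size $N^s$]
There is an absolute constant $C$ such that, for each $s\ge10$ and all large
$N$, the following holds for some $M\le N^{5/s}$. Every LP converse of size at
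most $N^s$ admits a deterministic channel $W$ with
\[
\LP(W)\ge1-N^{-1/(s+C\sqrt s)},\qquad\MC(W)\le N^{-1/(s+C\sqrt s)} .
\]
On the other hand, some LP converse of size at most $N^s$ has slack at most
$1-\frac12N^{-1/(s-9)}$.
\end{corollary}

\begin{IEEEproof}
Let $t=\lceil s+C_0\sqrt s\rceil$ and $\gamma=108/\sqrt t$. Choose the absolute
constant $C_0$ so that $\gamma\le1/2$ and $t-110\sqrt t\ge s+1$. Put
\[
g=\lceil\sqrt t\rceil,\qquad M=\lceil N^{5/t}\rceil,\qquad
\beta=N^{-(1-\gamma)/t}.
\]
For large $N$ we have $\log M\le(6/t)\log N$, which gives \eqref{eq:cond1}.
Moreover,
\[
d\,t(t-g)=(1-\gamma)(t-g)\log N\ge(s+1)\log N,
\]
which gives \eqref{eq:size}. Both $1/M$ and $(\log N/M)^{1/4}$ are $o(\beta)$,
so Theorem~\ref{thm:lower} yields $\LP(W)\ge1-\beta$ and $\MC(W)\le2\beta$.
Since $t/(1-\gamma)=s+O(\sqrt s)$, the first claim follows.

For the second, take $r=\lfloor s\rfloor-8$ in Theorem~\ref{thm:upper}. The
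size is at most $14N^{s-2}(N+1)\le N^s$, and \eqref{eq:bh} bounds the slack.
\end{IEEEproof}

\subsection{Slack in rate}\label{sec:rate}

One-shot bounds are often compared after a small shift in rate. Such a shift
does not repair the relaxation.

\begin{corollary}[Unbounded ratio of rates]
Fix $\beta\in(0,1/2)$, let $N$ be large, and let $M=\lceil N^{1/100}\rceil$.
Every LP converse of size at most
$\exp\bigl(\log^2N/(10\log(1/\beta))\bigr)$ admits a deterministic channel $W$
with $\LP(W)\ge1-4/M$, although every code for $W$ with $M'\ge C_\beta\log N$
independent uniform messages per user has $P_c\le2\beta$. The constant
$C_\beta$ depends only on $\beta$.
\end{corollary}

\begin{IEEEproof}
Take $t=\lfloor\log N/(2d)\rfloor$ and $g=\lceil t/2\rceil$. Then
\eqref{eq:cond1} holds. So does \eqref{eq:size}, because
$d\,t(t-g)=(1-o(1))\log^2N/(8d)$.

Let $m_0=\lceil C_\beta\log N\rceil$. Consider the event that some
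$m_0\times m_0$ rectangle of inputs contains more than $\frac32\beta m_0^2$
pairs with output different from $\bot$. By Hoeffding's inequality its
probability is at most $N^{2m_0}e^{-\beta^2m_0^2/2}$, which is below $M^{-8t}$
for large $C_\beta$. Choose the table of Theorem~\ref{thm:lower} outside this
event. By averaging, every larger square rectangle also has density at most
$\frac32\beta$. A code with $M'\ge m_0$ messages per user therefore produces at
most $1+\frac32\beta M'^2$ distinct outputs. Each output accounts for at most
one correctly decoded message pair.
\end{IEEEproof}

\section{Conclusion}

The polynomial-size linear program available for one transmitter has no
counterpart for two, even approximately and even after a change of variables.
For the sources and alphabets of Theorem~\ref{thm:exact}, the worst-case cost
of a fixed slack is determined by the input alphabet, the mutual information of
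the sources and the tight Pinsker function. The Sherali--Adams hierarchy pays
this cost and no more, to first order in the exponent.

We have not determined the leading constant when $M$ is a fixed power of $N$.
Semidefinite relaxations, and programs whose constraints may depend arbitrarily
on the channel, are outside our model.

\appendices

\section{Upper-Bound Proof}\label{app:upper}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
\emph{Step 1 (the program).} For every $A\subseteq\cV_1$ with $|A|\le r$ and
every $v_2$, introduce the entries of a joint law of
$((X_v)_{v\in A},X_{v_2})$ on $\cX_1^A\times\cX_2$. Impose the linear equations
stating that these laws have total mass one and agree on common coordinates.

For $|A|\le r-1$ and $a\in\cX_1^A$, write $p(a)$ for the resulting probability
of $X_A=a$. Write $p(a,x_1)$, $p(a,x_2)$ and $p(a,x_1,x_2)$ when the event
$X_{v_1}=x_1$, the event $X_{v_2}=x_2$, or both are also required. Introduce
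variables $\tau_{A,a}(v_1,x_1,v_2,x_2,y)$ subject to
\begin{gather*}
0\le\tau_{A,a}\le p(a,x_1,x_2),\qquad\sum_a\tau_{A,a}=\tau_\emptyset,\\
\sum_{v_1,x_1,v_2,x_2}\tau_{A,a}\le p(a),\qquad
\sum_{v_1,x_1}\tau_{A,a}\le p(a,x_2),\qquad
\sum_{v_2,x_2}\tau_{A,a}\le p(a,x_1).
\end{gather*}
The objective is $\sum P(v_1,v_2)W(y\mid x_1,x_2)\,\tau_\emptyset$. A code
gives a feasible point with objective $P_c(\cC,W)$: use point masses for the
laws, and let $\tau_{A,a}$ indicate that $f_1|_A=a$, $f_1(v_1)=x_1$,
$f_2(v_2)=x_2$ and $\phi(y)=(v_1,v_2)$. These constraints are part of the
Sherali--Adams lift of the indicator variables of a code.

Nonnegativity of the laws follows from the first constraint. There are at most
$e\,(|\cV_1||\cX_1|)^{r-1}$ pairs $(A,a)$, and each contributes at most
$5|\cV_1||\cX_1||\cV_2||\cX_2||\cY|$ inequalities. This gives the size bound.

\emph{Step 2 (conditioning).} Fix a feasible point. For any
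$u_1,\dots,u_r\in\cV_1$ and any $v_2$, the chain rule gives
\[
\sum_{j=1}^rI(X_{u_j};X_{v_2}\mid X_{u_1},\dots,X_{u_{j-1}})\le\log|\cX_2| .
\]
Average over independent $u_j\sim P_{V_1}$ and $v_2\sim P_{V_2}$. Choose the
best $j$ and then the best $u_1,\dots,u_{j-1}$. Since
$P\le\Lambda P_{V_1}P_{V_2}$, the set $A=\{u_1,\dots,u_{j-1}\}$ satisfies
\begin{equation}\label{eq:mi}
\sum_{v_1,v_2}P(v_1,v_2)\,I(X_{v_1};X_{v_2}\mid X_A)
\le\frac{\Lambda\log|\cX_2|}{r}.
\end{equation}

\emph{Step 3 (product priors).} For each $a$ with $p(a)>0$, put
\[
Q_i^a=\frac{p(a,x_i)}{p(a)},\qquad J^a=\frac{p(a,x_1,x_2)}{p(a)},\qquad
T^a=\min\Bigl\{1,\frac{\tau_{A,a}}{p(a)Q_1^aQ_2^a}\Bigr\},
\]
with $T^a=0$ where $Q_1^aQ_2^a=0$. By consistency, $Q_i^a$ depends only on
$(v_i,x_i)$, so it is a prior for user $i$. The constraints of Step~1 put $T^a$
in all three classes \eqref{eq:tests}. They also give
\[
\frac{\tau_{A,a}}{p(a)}-Q_1^aQ_2^aT^a\le(J^a-Q_1^aQ_2^a)_+ .
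\]
Multiply by $p(a)P(v_1,v_2)W(y\mid x_1,x_2)$ and sum over all arguments. The
objective is then at most $\MC(W)+\bar\varepsilon$, where $\bar\varepsilon$ is
the total variation distance between $J^a$ and $Q_1^aQ_2^a$, averaged over
$a\sim p$ and $(v_1,v_2)\sim P$. By convexity, $\Psi(\bar\varepsilon)$ is at
most the left side of \eqref{eq:mi}.
\end{IEEEproof}

\section{Lower-Bound Proofs}\label{app:lower}

Throughout, the hypotheses of Theorem~\ref{thm:lower} are in force. In
particular $N\ge M$ by \eqref{eq:cond}, and $\log N\le M$. The symbol $\E$
denotes expectation over the table $G$. For a finite measure $\rho$, we write
$\rho(f)$ for the integral of $f$.

\subsection{The bilinear converse is small}

\begin{lemma}[Value of a random table]\label{lem:sound}
Let $\delta=(\log N/D)^{1/4}\le1$. With probability at least $1-N^{-14M}$, we
have $\MC(W_G)\le\beta+9\delta$.
\end{lemma}

\begin{IEEEproof}
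A \emph{partial encoder} $f$ assigns to each of the $2M$ source symbols either
a named input of its user or nothing. There are at most $N^{4M}$ of them. Let
$Z(f)$ count the pairs in $\Gamma$ whose two symbols are assigned and produce
an output other than $\bot$. Then $Z(f)=\sum_jm_jG_j$, where $j$ runs over
distinct table entries and the multiplicities satisfy $\sum_jm_j\le|\Gamma|$.
By Hoeffding's inequality and a union bound, with probability at least
$1-N^{4M-18M}$,
\begin{equation}\label{eq:Z}
Z(f)\le\beta|\Gamma|+3\sqrt{M\log N\textstyle\sum_jm_j^2}\qquad\text{for all }f.
\end{equation}

Assume \eqref{eq:Z}, and fix priors and a test $T\in\cT_{12}$. Call a label
$u\in\cV_i$ \emph{heavy} if $\sum_{v,x}Q_i((u,x)\mid v)>1/\delta$. Each user
has at most $\delta M$ heavy labels, so at most $2\delta|\Gamma|$ outputs
contain one. By \eqref{eq:tests}, each output contributes at most $1/|\Gamma|$
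to the mean of $T$. These outputs and $\bot$ together contribute at most
$2\delta+1/|\Gamma|\le3\delta$.

To bound the other outputs, draw $f(v)$ from the priors independently for all
$v$. Leave $v$ unassigned if the drawn input is unnamed or has a heavy label.
The remaining contribution is at most the mean of $Z(f)/|\Gamma|$ over $f$.

Let $m(v)$ count the symbols assigned the same input as $v$, with $m(v)=0$ if
$v$ is unassigned. Then
$\sum_jm_j^2\le\sum_{(v_1,v_2)\in\Gamma}m(v_1)m(v_2)$. The two factors are
independent, and each has mean at most $1+1/\delta\le2/\delta$. By
\eqref{eq:Z} and Jensen's inequality, the remaining contribution is at most
$\beta+3\delta^2(2/\delta)=\beta+6\delta$.
\end{IEEEproof}

\subsection{The planted law}

Put $\cV=\cV_1\cup\cV_2$ and
\[
\cS=\{S\subseteq\cV:\ |S\cap\cV_1|\le t,\ |S\cap\cV_2|\le t\},
\qquad\text{so that }|\cS|\le(M+1)^{2t}.
\]
We use the parameters
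\[
\vartheta=M^{-16t/g},\quad\zeta=M^{-6t/g},\quad\kappa=4^tM^{-4t},\quad
m=6M^3,\quad p_0=e^{-d\,t(t-g)/\Lambda}.
\]
Since $M\ge400$ and $g\le t$, we have $2M\zeta\le M^{-4t/g}$. Consequently,
with $U$ ranging over subsets of $\cV$,
\begin{equation}\label{eq:par}
8\sqrt{m\vartheta}\le\zeta,\qquad
\sum_{U\ne\emptyset}\zeta^{|U|}\le4M^{-5},\qquad
\sum_{|U|>g}\zeta^{|U|}\le M^{-4t},\qquad
\kappa|\cS|\le5M^{-2}.
\end{equation}

Let $\Omega=[n]^\cV\times\{0,1\}^\Gamma$, with elements $\xi=(x,\sigma)$. The
vector $x$ chooses a codeword $(v,x_v)$ for each source symbol $v$. The vector
$\sigma$ lists the bits we would like the table to show at these codewords. For
$e=(v_1,v_2)$ write $x_e=(x_{v_1},x_{v_2})$.

For a subgraph $F$ of $\Gamma$, let $|F|$ be its number of vertices. Let
$\xi_F$ consist of $x$ on its vertices and $\sigma$ on its edges. For the
induced subgraph $\Gamma[S]$ we write $\xi_S$. Let $q$ be the
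$\mathrm{Bernoulli}(\beta)$ law, and for a value $z$ of $\xi_F$ let $q(z)$ be
the product of $q(\sigma_e)$ over the edges of $F$.

Call $F$ \emph{admissible} if $F=\Gamma[S_1]\cup\Gamma[S_2]$ with
$S_1,S_2\in\cS$. Call it \emph{large} if it has more than $t-g$ vertices on at
least one side.

\begin{lemma}[Cost of fixing a subgraph]\label{lem:plant}
There is a probability law $\Pi$ on $\Omega$ under which
$|\Gamma|^{-1}\sum_e\sigma_e$ has mean at least $\alpha-1/M$, and such that for
every admissible $F$ and every $z$,
\begin{equation}\label{eq:plant}
\frac{\Pi\{\xi_F=z\}}{q(z)\,\vartheta^{|F|}}\le
\begin{cases}p_0&\text{if $F$ is large,}\\1&\text{in all cases.}\end{cases}
\end{equation}
\end{lemma}

\begin{IEEEproof}
\emph{Step 1 (counting edges).} Let $F=\Gamma[S_1]\cup\Gamma[S_2]$ have $s\ge1$
vertices and $e(F)$ edges. Put $S_0=S_1\cap S_2$. Let $S_i$ have $k_i$ vertices
in $\cV_1$ and $l_i$ in $\cV_2$, and let $k,l$ be the corresponding numbers for
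$F$. Then
\[
e_0\triangleq k_1l_1+k_2l_2-k_0l_0
=l_0k+(l_1-l_0)k_1+(l_2-l_0)k_2\le l_0k+(l-l_0)t .
\]
Hence $ts-e_0\ge t^2+(k-t)(t-l_0)$, and the same holds with the sides
exchanged. Since $0\le l_0\le t$, this gives
\begin{equation}\label{eq:e0}
ts-e_0\ge0,\qquad\text{and}\qquad ts-e_0\ge t(t-g)\ \text{ if $F$ is large.}
\end{equation}
By the expander mixing lemma~\cite{HLW}, the number of edges of $\Gamma[S_i]$
differs from $k_il_i/\Lambda$ by at most
$\lambda\sqrt{k_il_i}\le\lambda s/2$. Therefore
\begin{equation}\label{eq:eF}
e(F)\le\frac{e_0}\Lambda+\frac{3\lambda s}2
\le s\Bigl(\frac t\Lambda+\frac{3\lambda}2\Bigr).
\end{equation}

\emph{Step 2 (typical patterns).} Let $p$ be the $\mathrm{Bernoulli}(\alpha)$
law, and draw the $\sigma_e$ independently from $p$. The variable
$\log(p(\sigma_e)/q(\sigma_e))$ has mean $d$ and lies in an interval of length
$w$. By Hoeffding's inequality, the bound
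\begin{equation}\label{eq:typ}
\sum_{e\in F}\log\frac{p(\sigma_e)}{q(\sigma_e)}
\le d\,e(F)+w\sqrt{2s\,e(F)\log M}
\end{equation}
fails with probability at most $M^{-4s}$. There are at most $(6M)^s$ admissible
graphs with $s$ vertices. So \eqref{eq:typ} holds for all admissible graphs
with probability at least $1-1/M$. Under $\Pi$, let $\sigma$ be conditioned on
this event, and let $x$ be uniform and independent of $\sigma$. The claim about
the mean follows.

\emph{Step 3 (the bound).} Conditioning multiplies probabilities by at most
$2\le2^s$, and $n\ge N/(2M)$. If $\Pi\{\xi_F=z\}>0$, then \eqref{eq:eF} and
\eqref{eq:typ} bound the logarithm of the left side of \eqref{eq:plant} by
\[
\frac{d\,e_0}\Lambda-s\biggl[\log\frac N{4M}-\frac{16t}g\log M
-\frac{3d\lambda}2-w\sqrt{\Bigl(\frac{2t}\Lambda+3\lambda\Bigr)\log M}\biggr].
\]
By \eqref{eq:cond} this is at most $-d\,(ts-e_0)/\Lambda$. Now apply
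\eqref{eq:e0}. For the empty graph, \eqref{eq:plant} is trivial.
\end{IEEEproof}

\subsection{Spread measures}

\begin{definition}[Spread measure]
Let $C\in\cS$. A nonnegative measure $\rho$ on $\Omega$ is \emph{spread around
$C$} if $\xi_C$ is constant on its support and, for every $S\in\cS$ and every
value $z=(x',\sigma')$ of $\xi_S$,
\begin{equation}\label{eq:spread}
\rho\{\xi_S=z\}\le\vartheta^{|S\setminus C|}
\prod_{e\in\Gamma[S]\setminus\Gamma[C]}q(\sigma'_e).
\end{equation}
\end{definition}

Taking $S=\emptyset$ shows that such a measure has mass at most one. By
Lemma~\ref{lem:plant}, $\Pi$ is spread around $\emptyset$.

\begin{lemma}[Decomposition]\label{lem:peel}
For any $b:\Omega\to[0,1]$, the measure $b\Pi$ can be written as
\[
b\Pi=p_0\rho_0+\sum_{j\ge1}c_j\rho_j,\qquad c_j>0,
\]
with at most $|\Omega|$ nonzero terms. Here $\rho_0$ is spread around
$\emptyset$. Each $\rho_j$ with $j\ge1$ is a probability measure spread around
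a set with at most $t-g$ vertices on each side.
\end{lemma}

\begin{IEEEproof}
Start with $\omega=b\Pi$. For admissible $F$, give the pair $(F,z)$ the score
$\omega\{\xi_F=z\}/(q(z)\vartheta^{|F|})$. If all scores are at most $p_0$,
stop and put $\rho_0=\omega/p_0$. This measure is spread around $\emptyset$.

Otherwise take a pair $(F,z)$ of maximum score. Since $\omega\le\Pi$,
Lemma~\ref{lem:plant} shows that $F$ is not large. Its vertex set $C$ thus has
at most $t-g$ vertices on each side. The score of $(F,z)$ is a weighted average
of the scores of the extensions of $z$ to $\Gamma[C]$, so we may assume
$F=\Gamma[C]$.

Let $\rho_j$ be $\omega$ conditioned on $\xi_C=z$, and let
$c_j=\omega\{\xi_C=z\}$. For each $S\in\cS$ the graph $\Gamma[C]\cup\Gamma[S]$
is admissible. Comparing its scores with the maximum gives \eqref{eq:spread}
for $\rho_j$. Subtract $c_j\rho_j$ from $\omega$ and repeat. The pieces have
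disjoint supports, which bounds their number.
\end{IEEEproof}

We now bring in the table. For disjoint $A,U\subseteq\cV$ define
\[
L_{U|A}(\xi)=\prod_{e\in\Gamma[A\cup U]\setminus\Gamma[A]}
\frac{\Ind{G_e(x_e)=\sigma_e}}{q(\sigma_e)},\qquad
\Delta_{U|A}=\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}L_{U'|A}.
\]
Write $L_U$ and $\Delta_U$ when $A=\emptyset$. Every factor of $L_{U|A}$ has
mean one over $G$. Moreover $L_{A\cup U}=L_AL_{U|A}$ and
$L_S=\sum_{U\subseteq S}\Delta_U$.

\begin{lemma}[Moment bound]\label{lem:mom}
Let $\rho$ be spread around $C$ and independent of $G$. Let $A\subseteq C$ and
$\emptyset\ne U\subseteq\cV\setminus C$ satisfy $A\cup U\in\cS$. Then
\[
\E\bigl[\rho(\Delta_{U|A})^m\bigr]\le(\zeta/2)^{m|U|}.
\]
In particular, since $m$ is even, $|\rho(\Delta_{U|A})|\le\zeta^{|U|}$ with
probability at least $1-2^{-m}$.
\end{lemma}

\begin{IEEEproof}
The moment is the integral of $\E\prod_{i=1}^m\Delta_{U|A}(\xi^i)$ over
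$(\xi^1,\dots,\xi^m)$ with respect to $\rho^{\otimes m}$. Put
\[
O_i=\bigl\{v\in U:\ x_v^i\in\{x_v^1,\dots,x_v^{i-1}\}\bigr\}.
\]

\emph{Step 1 (cancellation).} Suppose that for some $i$ and $v\in U$ the value
$x_v^i$ differs from $x_v^j$ for all $j\ne i$. The entries $G_e(x^i_e)$ with
$e\ni v$ then occur only in the $i$th factor. Averaging over them turns
$L_{U'\cup\{v\}|A}(\xi^i)$ into $L_{U'|A}(\xi^i)$ for every $U'\not\ni v$. The
alternating sum cancels and the integrand is zero. In all remaining tuples
every value occurs at least twice, so
\begin{equation}\label{eq:repeat}
\sum_i|O_i|\ge m|U|/2 .
\end{equation}

\emph{Step 2 (repeated entries).} Bound $|\Delta_{U|A}(\xi^i)|$ by
$\sum_{U_i\subseteq U}L_{U_i|A}(\xi^i)$. Fix the sets $U_i$ and $O_i$, for
which there are at most $4^{m|U|}$ choices. Averaging over each table entry
separately gives
\[
\E\prod_iL_{U_i|A}(\xi^i)=\prod_i\varphi_i,\qquad
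\varphi_i=\prod_e\frac{\Ind{\sigma_e^i=\hat\sigma_e}}{q(\sigma_e^i)} .
\]
The last product runs over those edges of the $i$th factor whose entry
$G_e(x^i_e)$ occurs in an earlier factor, and $\hat\sigma_e$ is the bit
demanded by the first such factor. Each of these edges lies in
$\Gamma[A\cup O_i]\setminus\Gamma[A]$. Given the earlier samples and the set
$O_i$, the function $\varphi_i$ therefore depends only on $\xi^i_{A\cup O_i}$.

\emph{Step 3 (integration).} Given the earlier samples, $x^i$ has at most
$m^{|O_i|}$ possible values on $O_i$. For each of them, apply
\eqref{eq:spread} with $S=A\cup O_i$ and sum over the bits on
$\Gamma[A\cup O_i]\setminus\Gamma[A]$. Since $\varphi_i$ has mean one when
these bits are drawn from $q$, the sum is at most $\vartheta^{|O_i|}$.

Integrating in the order $i=m,\dots,1$ gives at most
$\prod_i(m\vartheta)^{|O_i|}$. By \eqref{eq:repeat} and $m\vartheta\le1$, the
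moment is at most $(4\sqrt{m\vartheta})^{m|U|}$. Now use \eqref{eq:par}.
\end{IEEEproof}

\subsection{A feasible point}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
It suffices to treat the version with a pool, because \eqref{eq:cond} and
\eqref{eq:size} imply $K\le N^t\le e^{M^3}$.

For $x\in[n]^\cV$, let $\cC_x$ be the code that encodes $v$ as $(v,x_v)$. Its
decoder maps each output $e\in\Gamma$ to $e$ and all other outputs to a fixed
pair. This code does not depend on $G$. Put
\[
\val(x)=\frac1{|\Gamma|}\sum_{e\in\Gamma}G_e(x_e),\qquad
H_0=\sum_{S\in\cS}\Delta_S,\qquad H=H_0+\kappa\sum_{S\in\cS}L_S .
\]

\emph{Step 1 (good tables).} Write each inequality of the pool as ``affine
function $\ge0$''. Evaluating it at $\bnu_{\cC_x}$ gives a nonnegative function
of $x$. Add to these functions the indicators $\Ind{x_e=a}$ for $e\in\Gamma$
and $a\in[n]^2$, of which there are at most $N^2$. Discard the functions that
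vanish identically, scale the others to have maximum one, and apply
Lemma~\ref{lem:peel} to each. None of this depends on $G$.

Call $G$ \emph{good} if all of the following hold:
\begin{enumerate}
\item $|\rho(\Delta_{U|A})|\le\zeta^{|U|}$ for all $A,U$ as in
Lemma~\ref{lem:mom}, both for $\rho=\Pi$ and for every piece $\rho$ of these
decompositions;
\item $\MC(W_G)\le\beta+9(\log N/D)^{1/4}$;
\item $G$ lies outside the prescribed event.
\end{enumerate}
Since $|\Omega|\le e^{3M^2}$, the first item involves at most
$((e^{M^3}+N^2)|\Omega|+1)4^M\le e^{2M^3}$ conditions. Each fails with
probability at most $2^{-m}\le e^{-4M^3}$. Together with Lemma~\ref{lem:sound},
this shows that $G$ is good except with probability $3M^{-8t}$.

\emph{Step 2 (near positivity).} We claim that for good $G$ and every function
$b$ of Step~1,
\begin{equation}\label{eq:pos}
\Pi(bH)\ge-p_0 .
\end{equation}
Consider a piece $\rho=\rho_j$ with $j\ge1$, spread around $C$. On its support,
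$L_A$ is a nonnegative constant for each $A\subseteq C$. Write $S\in\cS$ as
$C'\cup U$ with $C'\subseteq C$ and $U\cap C=\emptyset$. Then
\[
\Delta_{C'\cup U}=\sum_{A\subseteq C'}(-1)^{|C'\setminus A|}L_A\Delta_{U|A}.
\]
If $|U|\le g$, then $C\cup U\in\cS$, so every $C'\subseteq C$ occurs in $H_0$.
The sum over $C'$ then collapses to $L_C\Delta_{U|C}$. If $|U|>g$, each $A$
occurs for at most $2^{|C|}\le4^t$ sets $C'$, and only if $A\cup U\in\cS$.
Since $\rho(\Delta_{\emptyset|C})=1$, goodness and \eqref{eq:par} give
\[
\rho(H_0)\ge L_C(1-4M^{-5})-4^tM^{-4t}\sum_{A\subseteq C}L_A
\ge-\kappa\sum_{A\subseteq C}L_A .
\]
The second term of $H$ compensates for this, so $\rho(H)\ge0$. For the
remainder, $\rho_0(H)\ge-\sum_{U\ne\emptyset}\zeta^{|U|}\ge-1$. This proves
\eqref{eq:pos}.

\emph{Step 3 (choice of the table).} For an edge $e$ and any $U$,
\[
\E[G_e(x_e)L_U]=\beta+(\sigma_e-\beta)\,\Ind{e\in\Gamma[U]} .
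\]
Thus $\E[G_e(x_e)\Delta_S]$ equals $\beta$ for $S=\emptyset$, equals
$\sigma_e-\beta$ when $S$ consists of the endpoints of $e$, and vanishes
otherwise. Hence $\E[G_e(x_e)H_0]=\sigma_e$, and by Lemma~\ref{lem:plant},
\[
\E\,\Pi(\val\cdot H_0)\ge\alpha-1/M .
\]
By Lemma~\ref{lem:mom} and \eqref{eq:par}, the variable
$\Pi(L_S)=\sum_{U\subseteq S}\Pi(\Delta_U)$ has $L^2$ norm at most $2$ for each
$S\in\cS$. Since $0\le\val\le1$ and $|\Delta_S|\le\sum_{U\subseteq S}L_U$, the
$L^2$ norm of $\Pi(\val\cdot H_0)$ is at most $2\cdot4^t|\cS|$. By
Cauchy--Schwarz, the tables that are not good contribute at most
\[
2\cdot4^t|\cS|\sqrt{3M^{-8t}}=2\sqrt3\,\kappa|\cS|\le1/M
\]
to its mean. We may assume $\alpha>4/M$, since otherwise any good table proves
the theorem. It follows that some good $G$ satisfies
\begin{equation}\label{eq:obj}
\Pi(\val\cdot H_0)\ge\alpha-2/M .
\end{equation}
Fix this table.

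\emph{Step 4 (the point).} Let $\cB$ consist of the indicators of Step~1 and
the nonzero functions coming from the $K$ inequalities used for $W_G$. By
\eqref{eq:size}, $p_0|\cB|\le1/M$. For each $b\in\cB$ choose $x^b$ with
$b(x^b)=1$. Define a linear functional on functions of $x$ by
\[
\mu(f)=\Pi(fH)+p_0\sum_{b\in\cB}f(x^b).
\]
By \eqref{eq:pos}, $\mu(b)\ge0$ for all $b\in\cB$. Goodness gives
$|\Pi(H_0)-1|\le4M^{-5}$ and $\Pi(L_S)\le2$ for $S\in\cS$. So
$0<\mu(1)\le1+2/M$ by \eqref{eq:par}. Put
\[
\bnu^\ast=\mu(x\mapsto\bnu_{\cC_x})/\mu(1).
\]
This point is an affine combination of code points, so it satisfies every
equation of the program. It satisfies the $K$ inequalities because
$\mu(b)\ge0$. It is therefore feasible.

The success probability of $\cC_x$ has the form
\[
P_c(\cC_x,W_G)=\val(x)+\sum_{e\in\Gamma}\gamma_e\bigl(1-G_e(x_e)\bigr),
\]
where the constants $\gamma_e\ge0$ account for correct guesses on $\bot$. The
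probability of decoding either single source correctly has the same form, which
justifies Remark~\ref{rem:three}. Each $1-G_e(x_e)$ is a sum of indicators from
$\cB$, so $\mu$ is nonnegative on it. Also $\mu(\val)\ge\Pi(\val\cdot H_0)$.
By \eqref{eq:obj},
\[
\LP(W_G)\ge c_{W_G}(\bnu^\ast)\ge\frac{\mu(\val)}{\mu(1)}
\ge\frac{\alpha-2/M}{1+2/M}\ge\alpha-\frac4M .
\]
The other conclusions hold because $G$ is good.
\end{IEEEproof}

\end{document}
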